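# Average-case reconstruction of Algebraic Branching Programs of arbitrary polynomial width and length

Claude

*Autonomous unpublished manuscript*

## Abstract

An algebraic branching program (ABP) of width $w$ and length $d$ computes a polynomial $f=X_1\cdots X_d$, where the $X_t$ are matrices of affine forms in $n$ variables. We show that a random ABP over $\mathbb Q$ can be reconstructed exactly, in polynomial time, from blackbox access to $f$, whenever $w\le n^{O(1)}$ and $d\le w^{O(1)}$. Here the coefficients are independent Gaussians rounded to integers. Thus the width may be any polynomial in the number of variables, and the length any polynomial in the width. Earlier algorithms needed $w\le\sqrt{n/d}$ for polynomial time, or $w\le\sqrt n/2$ and time $d^{O(w^3)}$.

Our algorithm works with $\log|f|$. We prove that the low-degree correlations of this function are, up to a tiny error, sums of terms that each depend on a constant number of consecutive matrices, however long and wide the ABP is.

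## 1 Introduction

### 1.1 Motivation and an overview

**Reconstruction of ABPs.** The reconstruction problem asks for a small ABP computing a polynomial that is given as a blackbox. In the worst case, width three already captures arithmetic formulas [BC92], and an efficient algorithm would imply lower bounds [FK09]. This led Kayal, Nair, Saha and Tavenas [KNST17] to ask whether a *random* ABP can be reconstructed efficiently.

**What is known.** The algorithm of [KNST17] runs in polynomial time if all the affine forms are linearly independent, which needs $w$ to be at most about $\sqrt{n/d}$. Kayal, Nair and Saha [KNS19] removed $d$ from the width constraint. Over large finite fields, they handle $w\le\sqrt n/2$ in time $(d^{w^3}n\log q)^{O(1)}$. They asked whether the time can be made polynomial, and whether anything nontrivial is possible at $w=n/2$. They regarded widths beyond $O(n)$ as difficult, since the lower bound in [Kum17] stops at width $n/2$.

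Average-case algorithms are also known for several kinds of formulas [GKQ13, KS19, GKS20, BHKX22, CGK+24]. They exploit algebraic weaknesses of the model, of the kind used in lower bound proofs. Read-once oblivious ABPs of any width can be learnt [BBB+00], but there a variable reveals the matrix it belongs to. In our setting, every variable occurs in every matrix.

**Our contribution.** We give a polynomial time algorithm over $\mathbb Q$ for all polynomially related $w$, $d$ and $n$. It covers $w=n/2$ with $d=n$, and equally $w=n^{10}$ with $d=n^{100}$.

**Our approach.** The algorithm in [KNS19] begins by finding the linear spaces on which $X_1$ and $X_d$ vanish. For $w>n$ these spaces are trivial. One could try to fit $f$ numerically instead. But a crude estimate of each matrix says almost nothing about the value of a long product, so the fitting cannot get started. We proceed in three steps.

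*Step 1. The cut lemma.* Fix the ABP and average over a random input. Against low-degree test functions, the ABP behaves as though one of any $m=O(1)$ chosen matrices were drawn afresh for every input. A fresh Gaussian matrix splits $\log|f|$ into a left part plus a right part. So low-degree statistics of $\log|f|$ are local.

*Step 2. (Main step) A sweep.* One local statistic gives a crude estimate of the next matrix. A second one reduces the error of a block of estimates by a polynomial factor. Alternating the two, we walk along the ABP without accumulating error.

*Step 3. Exact recovery.* The estimates are now accurate enough to start Newton's method on $f$ itself. Rounding and linear algebra finish the job.

**Ideas taken from elsewhere.** The additivity of log-norms in products of rotation-invariant matrices is classical [CN84]. The proof of the cut lemma uses Mehler's formula [Jan97]. Sweeping along a chain kept in isometric form is standard in the tomography of matrix product states [CPF+10], and Claim 2.1(c) says that a random layer is a quantum expander (compare [Has07]). Analytic methods were used against other random polynomial constructions over the integers in [BHJ+19]. Section 5.4 contains an analogue of the linear independence of minors in [KNS19].

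### 1.2 The problem

**Definition 1.1** (*ABP*). A $(w,d,n)$-ABP is a product $X_1\cdots X_d$ of matrices of affine forms in $n$ variables, where $X_1$ is $1\times w$, $X_d$ is $w\times1$, and the others are $w\times w$. We call $X_t$ the $t$-th *layer*. A *change of basis* replaces each $X_t$ by $G_{t-1}^{-1}X_tG_t$, for invertible constant matrices $G_t$.

**Definition 1.2** (*Random ABP*). In a random ABP with parameter $\sigma$, every coefficient of every affine form is the integer nearest to an independent sample from $N(0,\sigma^2)$.

**Problem 1.** Given $w,d,n,\sigma$ and blackbox access to the polynomial $f$ computed by a random $(w,d,n)$-ABP, find an ABP computing $f$ in polynomial time.

### 1.3 Our result

**Theorem 1** (Average-case ABP reconstruction). *For every constant $C$, there are a constant $C'$ and a randomized algorithm with the following property. Let $w\le n^C$, $d\le w^C$ and $\sigma\ge w^{C'}$. Given blackbox access to the polynomial $f$ computed by a random $(w,d,n)$-ABP with parameter $\sigma$, the algorithm runs in time $(n\log\sigma)^{O(1)}$. With probability $1-w^{-\Omega(1)}$, it outputs an ABP of length $d$ over $\mathbb Q$ that computes $f$. Apart from the first and last $O(1)$ layers, the output layers are the hidden $w\times w$ layers, up to a change of basis and a possible reversal (transposition) of the product.*

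Remarks:

1. *Width of the output.* The $O(1)$ outer layers have width $n^{O(1)}$. Computing the two ends one monomial at a time gives instead an ABP of width $w+2$ and length $d+n^{O(1)}$.
2. *Comparison to [KNS19].* Over $\mathbb Q$, the theorem gives the polynomial running time sought in Question (a) of that paper, together with widths far beyond those of its Question (c).
3. *Lower bounds.* The conditions under which the algorithm succeeds are inequalities. We do not produce a polynomial equation satisfied by all small ABPs, so no algebraically natural lower bound is needed or implied.
4. *What is not proved.* The theorem says nothing about finite fields, uniformly distributed coefficients, or widths $w=d^{o(1)}$. The exponents depend on $C$ and are large.

### 1.4 The algorithm and its analysis

> **Algorithm 1** Average-case ABP reconstruction
>
> INPUT: Blackbox access to $f$. OUTPUT: An ABP computing $f$.
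>
> 1. Restrict $f$ to a suitable complex subspace (Section 2.1). Set $F=\log|f|^2$.
> 2. Estimate a few consecutive layers near one end (Lemma 4.1).
> 3. **while** the other end is more than a constant distance away **do**
>    - Estimate a constant number of further layers (Lemma 4.2).
>    - Refine the estimates (Lemma 4.3), and keep those that have become accurate.
> 4. Estimate the two ends by least squares. Run Newton's method and round (Section 5.3).
> 5. Restore the other variables and pass to a rational basis (Section 5.4).

Section 3 proves the cut lemma and the locality of $F$. Section 4 shows that steps 2 and 3 find all but $O(1)$ layers, to any desired inverse polynomial accuracy. Section 5 shows that this is enough for steps 4 and 5.

### 1.5 Few questions

(a) Is there an analogue of Theorem 1 over finite fields?

(b) Can the outer layers be given width $w$ too?

(c) Can the Gaussian distribution be replaced by the uniform distribution on an interval of integers?

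## 2 Preliminaries

### 2.1 Notations

**The working ABP.** Let $\nu=\min(\lfloor\sqrt w\rfloor,\lfloor n/4\rfloor)$. We may assume that $\nu$ and $d$ exceed any given constant, for otherwise $d$ is bounded and $f$ can be interpolated. There is a constant $\kappa=\kappa(C)$ with
$$\nu^2\le w\le\nu^\kappa,\qquad d\le\nu^\kappa .$$
Put $\eta=\nu^{-1/2}$ and $\delta=\nu^{-2/5}$.

Homogenize $f$. Substitute $x_{2l-1}=z_l$ and $x_{2l}=\sqrt{-1}\,z_l$ for $l\le2\nu$, and set the other variables to zero. Interpolation along lines gives blackbox access to the result, which we again call $f$. After a known scaling, its layers are $X_t(z)=\sum_lA_{t,l}z_l$. The entries of the $A_{t,l}$ are within $1/\sigma$ of independent complex Gaussians, of variance $1/w$ for $1<t<d$ and variance $1$ for $t=1,d$.

*Until Section 5.3, we take these entries to be exactly Gaussian.* The variables $z_{\nu+1},\dots,z_{2\nu}$ are used only in Section 4.1, and are zero elsewhere.

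For an interval $J$, let $X_J=\prod_{t\in J}X_t$. Let $P_j=X_{[1,j]}$, $Q_j=X_{[d-j+1,d]}$ and $F=\log|f|^2$.

**Norms.** The symbol $\mathbb E$ denotes an average over the input, *with the ABP fixed*. By default $z$ is uniform on the unit sphere. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\tau=\operatorname{tr}/w$. For matrices of forms, put
$$\langle M,M'\rangle=\mathbb E\,\tau(M^*M'),\quad \|M\|_2^2=\langle M,M\rangle,\quad \|M\|_c^2=\|\mathbb E M^*M\|,\quad \|M\|_r^2=\|\mathbb E MM^*\|.$$
For a vector of forms, $|V|_2^2=\mathbb E|V|^2$.

For forms of bounded degree, taking $z$ Gaussian with covariance $I/\nu$ only multiplies inner products by $1+O(1/\nu)$. In the Gaussian inner product, the adjoint of multiplication by $z_l$ is $\partial_l/\nu$, and $\sum_l|\partial_lV|_2^2=\nu\deg(V)|V|_2^2$. We write $M^\dagger$ for the adjoint of left multiplication by $M$.

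The letter $g$ always denotes an auxiliary standard complex Gaussian vector in $\mathbb C^w$, and $q(M)=g^*Mg/w$.

**Conventions.** We write $a\lesssim b$, or $a=\tilde O(b)$, for $|a|\le\nu^{o(1)}b$. If $a$ depends on the input or on auxiliary Gaussians, the bound is meant in every $L^p$ with $p$ fixed. Statements about the true layers hold at all positions at once, and for both orientations of the ABP, with probability $1-\nu^{-\Omega(1)}$.

We choose constants in the order
$$\kappa,\quad C_0,\quad C_1=C_0+10\kappa,\quad s,\quad m,\quad k=m+s,\quad D,$$
where $C_0,s,m,D$ are large in terms of the earlier ones. *Negligible* means $O(\nu^{-C_1})$.

### 2.2 Algorithmic preliminaries

The algorithm estimates averages by sampling, to any inverse polynomial accuracy. Singular vectors and solutions of convex programs are computed to polynomially many bits. The resulting errors are absorbed in the error terms below.

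### 2.3 A few useful facts

We use the following standard facts (see [Jan97, dlPG99, Tro15]).

**(S1)** All $L^p$ norms of a Gaussian polynomial of bounded degree, with values in a normed space, agree up to constant factors. The same holds for forms on the sphere.

**(S2)** A Gaussian series $\sum_j\xi_jM_j$ of matrices of dimension $\nu^{O(1)}$ has norm $\lesssim\|\sum M_j^*M_j\|^{1/2}+\|\sum M_jM_j^*\|^{1/2}$. In particular, $\|\Delta(z)\|\lesssim\|\Delta\|_c+\|\Delta\|_r$ for every matrix $\Delta$ of linear forms.

**(S3)** In bounded degree, left multiplication by a matrix of forms $M$ has norm $O(\|M\|_c)$. Indeed, a product of forms is the symmetrization of their tensor product.

**(S4)** We have $q(M)=\tau(M)+\tilde O(\|M\|_2/\sqrt w)$ and $q(MM')\lesssim\|M\|_2\|M'\|_2$.

The next fact is the iterated noncommutative Khintchine inequality [HP93], in the form of [BLNvH25, Theorem 2.4 and Proposition 3.4]. The tail bound follows from (S1).

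**Fact 1.** *Take a tensor network of bounded size, with independent standard Gaussian tensors at its vertices and edges of dimension $\nu^{O(1)}$. Flatten it by dividing its open edges into rows and columns. Let $N$ be the product of all the edge dimensions. Let $\mu$ be the least product of the dimensions of a set of edges that separates the rows from the columns. With probability $1-\nu^{-\omega(1)}$, the flattening has norm $\lesssim\sqrt{N/\mu}$.*

We call $\mu$ the *min-cut*. Note that $N$ is the expected squared Frobenius norm. By Gaussian decoupling [dlPG99], the bound also holds for a network made of one tensor and its conjugate, after subtracting the mean.

**Claim 2.1.** *Let $1<t,t'<d$.*

*(a) $\|X_t(z)\|\lesssim1$. The normalized trace of a word of bounded length, in evaluated layers and their adjoints, is within $\tilde O(w^{-1/2})$ of its mean over the ABP. For bounded $j$, both $|P_j(z)|^2/w$ and $|Q_j(z)|^2/w$ are $1+\tilde O(w^{-1/2})$.*

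*(b) On forms of bounded degree, left and right multiplication by $X_t$ preserve norms up to a factor $1+\tilde O(\eta)$.*

*(c) As an operator for $\|\cdot\|_2$, the map $M\mapsto\mathbb E X_t^*MX_{t'}$ on constant matrices is within $\tilde O(\eta)$ of $M\mapsto\tau(M)I$ if $t=t'$, and of $0$ otherwise.*

*(d) Let $\Phi_t(M)=\mathbb E X_t^*MX_t$. If $\|M\|\le1$, then $\|\Phi_{t+s}\cdots\Phi_{t+1}(M)-\tau(M)I\|\lesssim\eta$.*

*Proof.* Part (a) is Gaussian concentration at a fixed input, followed by Markov's inequality.

For (b) and (c), apply Fact 1 to the three matrices
$$\frac1\nu\sum_lA_{t,l}^*A_{t,l},\qquad K=\frac1\nu\big(A_{t,l}^*A_{t,l'}\big)_{l',l},\qquad\frac1\nu\sum_l\bar A_{t,l}\otimes A_{t',l}.$$
After decoupling, their expected squared Frobenius norms are $w/\nu$, $w$ and $w^2/\nu$. Their min-cuts are $w$, $\nu w$ and $w^2$. So each is within $\tilde O(\eta)$ of its mean. The third matrix gives (c). The mean of $K$ is $I/\nu$, and
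$$|X_tV|_2^2=\frac1\nu\sum_l|A_{t,l}V|_2^2+\frac1{\nu^2}\sum_{l,l'}\mathbb E\,(A_{t,l}\partial_{l'}V)^*A_{t,l'}\partial_lV .$$
The last sum is at most $\|K\|\deg(V)|V|_2^2$. This gives (b), as transposition handles right multiplication.

For (d), split the current matrix into its scalar and traceless parts before each step. By (b), a scalar part is carried to the end with relative error $\tilde O(\eta)$ in operator norm. By (c), a traceless part shrinks by a factor $\tilde O(\eta)$ in $\|\cdot\|_2$. So the later scalar parts are $\tilde O(\eta)$, and the final remainder has operator norm $\tilde O(\eta^s\sqrt w)$. ∎

## 3 Locality of the logarithm

### 3.1 The cut lemma

A *frame* is a uniformly random orthonormal pair $\omega=(x,y)$ in $\mathbb C^\nu$. Given a frame, put $z=(x+y)/\sqrt2$. For a fixed frame, $\mathbf X(\omega)=(X_t(x),X_t(y))_t$ is a family of independent Gaussian matrices, and its law does not depend on $\omega$.

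For a function $G$ of $\mathbf X$ and a set $T$ of layers, let $\mathcal C_TG$ be obtained by integrating out $X_t(x)$ and $X_t(y)$ for $t\in T$. We say that these layers are *cut*.

**Lemma 3.1** (Cut lemma). *For all constants $e,B$, there is a constant $m$ with the following property. Let $G$ be a function of $\mathbf X$ with at most $\nu^B$ coordinates, each of $L^{4/3}$ norm $\lesssim\nu^B$. Let $S_1,\dots,S_u$ be $O(1)$ disjoint sets of $m$ layers each. With probability $1-\nu^{-B}$ over the ABP, every polynomial map $\varphi(x,y,\bar x,\bar y)$ of degree at most $e$ and $L^2$ norm $\lesssim\nu^B$ satisfies*
$$\mathbb E\,[\varphi(\omega)\cdot G(\mathbf X(\omega))]=\sum_T(-1)^{|T|+u}\,\mathbb E\,[\varphi(\omega)\cdot\mathcal C_TG(\mathbf X(\omega))]+O(\nu^{-B}).$$
*Here $T$ ranges over the subsets of $\bigcup_jS_j$ that meet every $S_j$. The signs add up to $1$.*

Two features matter later. The map $\varphi$ may depend on the ABP. Also, $m$ does not depend on the degree of $G$ or on the number of layers that $G$ involves.

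*Proof.* Let $\Pi_j=\prod_{a\in S_j}(1-\mathcal C_a)$. The sum on the right is the expansion of $\prod_j(1-\Pi_j)$. This operator differs from the identity by $O(1)$ terms, each of which has some $\Pi_j$ as a factor. So consider the map
$$\mathcal T:\ G\longmapsto\mathbb E[\varphi\cdot\Pi_jG],$$
for scalar $G$ and a fixed scalar $\varphi$ of unit $L^2$ norm. It takes functions of $\mathbf X$ to functions of the ABP, and its $L^1\to L^1$ norm is at most $2^m$.

Every Hermite component of $\Pi_jG$ has degree at least $m$. For two frames, let $\rho(\omega,\omega')$ be the norm of the $2\times2$ matrix of their inner products. By Mehler's formula, the covariance of $\Pi_jG(\mathbf X(\omega))$ and $\Pi_jG(\mathbf X(\omega'))$ has modulus at most $\rho^m\|G\|_{L^2}^2$. Cauchy–Schwarz now gives
$$\|\mathcal TG\|_{L^2}^2\le(\mathbb E\rho^{2m})^{1/2}\|G\|_{L^2}^2=O(\nu^{-m/2})\|G\|_{L^2}^2 .$$
By the Riesz–Thorin theorem, the $L^{4/3}\to L^{4/3}$ norm of $\mathcal T$ is $O(\nu^{-m/8})$. Sum over the coordinates of $G$ and over an orthonormal basis of the polynomials of degree at most $e$, which has $\nu^{O(e)}$ elements. Markov's inequality completes the proof. ∎

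We will say simply that we *cut a layer in each $S_j$*. Here is a first use.

**Claim 3.1.** *Let $j>m$ be bounded. Multiplication by the row vector $E_j=(P_j,Q_j^T)$ preserves the norms of constant vectors, and of vectors of linear forms, up to a factor $1+\tilde O(\eta)$. Moreover $|P_jWV|_2\lesssim|V|_2$, if $V$ is constant or linear in $\bar z$, and $W$ is a bounded word in later layers and their adjoints.*

*Proof.* Cut one of the layers $2,\dots,m+1$, and let $a$ be the last layer that is cut. The cross terms between $P_j$ and $Q_j^T$ vanish. The function $|P_jWV|^2$ becomes $(|P_{a-1}|^2/w)\,|X_{[a+1,j]}WV|^2$. Now use Claim 2.1(a) and (b). ∎

### 3.2 Probes and windows

Let $p(u)=\sum_rp_ru^r$ be the Taylor polynomial of degree $s$ of $\log u$ at $1$. Note that $\sum_rrp_r=1$. For a $w\times w$ matrix $W$, put
$$\Psi(W)=\mathbb E_g\log q(W^*W),\qquad\psi(W)=\mathbb E_g\,p(q(W^*W)).$$
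If $\|W\|\lesssim1$ and $\tau(W^*W)=1+\tilde O(\delta)$, then $\Psi-\psi$ and its gradient are $\tilde O(\delta^s)$ at $W$, by (S4). The inputs at which a bounded product of layers violates these conditions have measure $\nu^{-\omega(1)}$. They can be ignored, because $\Psi(W)$ is always within $O(\log w)$ of $\log\|W\|^2$, and its gradient is at most $w^{O(1)}/\|W\|$.

By rotation invariance, for a row vector $u$ and a column vector $v$,
$$\mathcal C_{\{c,c'\}}\log|uX_c(z)WX_{c'}(z)v|^2=\log|u|^2+\Psi(W)+\log|v|^2+\text{const}.\tag1$$

Call a matrix $\theta_t$ of linear forms an *estimate* of $X_t$ if $\|\theta_t-X_t\|_c\lesssim\delta$ and $\|\theta_t\|_r\lesssim1$. Estimates may depend on the ABP in any way. Put $L=\theta_{i-k}\cdots\theta_{i-1}$ and $L'=\theta_{i+1}\cdots\theta_{i+k}$. A *probe at $i$* is a function
$$h(\omega)=\operatorname{tr}\big(Y(x)^*Z(y)\big)$$
of one of two kinds:

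- *one-sided:* $Y=LU$ and $Z=LV$, for column vectors $U,V$ of linear forms with $|U|_2,|V|_2\le1$;
- *two-sided:* $Y=L\,\Xi\,L'$ and $Z=L\theta_iL'$, for a matrix $\Xi$ of linear forms with $\|\Xi\|_2\le1$.

We call $L$ and $L'$ the *arms* of the probe. Its *window* is $\Omega=[i-2k,i+2k]$, which we assume lies in $[2,d-1]$. Multiplying $x$ by a phase shows that $\mathbb Eh=0$.

**Expanding a probe.** Write each $\theta_t$ as $X_t+\lambda_t(\theta_t-X_t)$, with $\lambda_t=1$, and expand in monomials in the $\lambda_t$. By (S3), a term of degree above $s$ has norm at most $w^{O(1)}\delta^s$, and we discard it. In any other term, the perturbations together with $U,V$ or $\Xi$ make up a polynomial map $\varphi$ of degree at most $s+2$, as in Lemma 3.1. We choose $m$ for this degree. Since $k=m+s$, each arm has $m$ layers at which the term has no perturbation. We cut only such layers in the arms.

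**Lemma 3.2** (Locality). *For every probe $h$, and all constant matrices $G,G'$ within $\tilde O(\delta)$ of $I$,*
$$\mathbb E\,\big[h\cdot\big(F(z)-\psi(GX_\Omega(z)G')\big)\big]\quad\text{is negligible}.$$

*Proof.* Expand $h$. Expand $\psi(GX_\Omega G')$ in $G-I$ and $G'-I$ up to order $s$, and include these matrices in $\varphi$. Cut a layer $c\in[i-2k,i-k)$, a layer $c'\in(i+k,i+2k]$, and a layer $a$ of the left arm. Then replace the truncated $\psi$ by $\Psi$, at a negligible cost.

Up to a constant, $\Psi(W)$ is the average of $\log|g^*Wg'|^2$ over independent Gaussian vectors $g,g'$. So by (1), $\mathcal C_{\{c,c'\}}(F-\Psi(GX_\Omega G'))$ does not depend on the layers between $c$ and $c'$. Each term of $h$ is linear in $X_a(x)^*$. Hence cutting $a$ gives zero. ∎

### 3.3 Two integrals

Fix $r\ge1$. For matrices $W_j$ as below, write $[\,\cdot\,]_j=\mathbb E_g[q(W_j^*W_j)^{r-1}\,\cdot\,]$.

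**Lemma 3.3.** *Suppose that the factors $W_j,Y_j,Z_j$ do not involve layers $a$ and $b$.*

*(a) Let $W=W_1X_a(z)W_2$, $Y=Y_1X_a(x)Y_2$ and $Z=Z_1X_a(y)Z_2$, where $Y_2,Z_2$ are column vectors. Then $\mathcal C_a\big(Y^*Z\cdot\mathbb E_gq(W^*W)^r\big)$ equals*
$$\frac r{2w^2}\,\big[q(W_1^*W_1Y_1^*Z_1)\big]_1\ \big[Y_2^*W_2\,gg^*\,W_2^*Z_2\big]_2 .$$

*(b) Let $W=W_1X_a(z)W_2X_b(z)W_3$. Let $Y$ and $Z$ be square matrices factored in the same way at $x$ and $y$. Then $\mathcal C_{\{a,b\}}\big(\operatorname{tr}(Y^*Z)\cdot\mathbb E_gq(W^*W)^r\big)$ equals*
$$\frac r{4w}\big[q(W_1^*W_1Y_1^*Z_1)\big]_1\Big[q(W_2^*Z_2)\,q(Y_2^*W_2)-\frac{q(W_2^*Z_2Y_2^*W_2)}w\Big]_2\big[q(W_3^*Z_3Y_3^*W_3)\big]_3 .$$

*Proof.* (a) Let $X=X_a(z)$ and $N=Y_1^*Z_1$. The matrix $X_a(x-y)$ is independent of $X$. Integrating it out turns $X_a(x)^*NX_a(y)$ into $\frac12(X^*NX-\tau(N)I)$.

Let $v$ be the unit vector along $W_2g$. Then $\gamma=\sqrt wXv$ is a standard Gaussian vector, and $q(W^*W)=q_\gamma(W_1^*W_1)\,q(W_2^*W_2)$, where $q_\gamma(M)=\gamma^*M\gamma/w$. Given $\gamma$, the mean of $X^*NX-\tau(N)I$ is $(q_\gamma(N)-\tau(N))vv^*$. Gaussian integration by parts gives
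$$\mathbb E_\gamma\big[(q_\gamma(N)-\tau(N))\,q_\gamma(H)^r\big]=\frac rw\,\mathbb E_\gamma\big[q_\gamma(H)^{r-1}q_\gamma(HN)\big].$$
Finally, $vv^*=W_2gg^*W_2^*/(w\,q(W_2^*W_2))$.

(b) Let $u$ be the unit vector along $W_3g$, let $g'=\sqrt wX_b(z)u$, and let $N'=Z_3Y_3^*$. Given $g'$, the mean of $X_b(y)N'X_b(x)^*$ is $(u^*N'u)(g'g'^*-I)/(2w)$. Now integrate layer $a$ as in (a), with $g'$ in place of $g$. ∎

Suppose that $W=X_\Omega(z)$ and that the probe is made of true layers. Let $\ell_j$ be the degree of $Z_j$. Then, up to errors $\tilde O(\eta)$,
$$\begin{aligned}q(W_j^*W_j)&=1,& q(W_1^*W_1Y_1^*Z_1)&=2^{-\ell_1},\\ q(W_2^*Z_2)&=2^{-\ell_2/2},& q(W_3^*Z_3Y_3^*W_3)&=2^{-\ell_3},\end{aligned}\tag2$$
where the second line refers to case (b). Indeed, each of these words has a single Wick pairing. That pairing is planar, and each match of $z$ with $x$ or $y$ contributes $2^{-1/2}$. So (2) follows from (S4) and Claim 2.1(a). It remains true if further layers of $W_1$ or $W_3$ are cut, since cutting averages over independent copies of them.

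## 4 Approximating the layers

Probes and $\psi$ are invariant under unitary changes of basis, and we make such changes freely.

### 4.1 Finding the first layers

**Lemma 4.1.** *For some constant $j>k$, we can compute in polynomial time estimates $\theta_{j+1},\dots,\theta_{j+k}$ with $\|\theta_t-X_t\|_c\lesssim\eta$, after a unitary change of basis and possibly a reversal.*

*Proof.* We first use all $2\nu$ variables. Let $j$ be a large constant. For unit forms $Y$ and $Z$ of degree $j$, in the first $\nu$ and the last $\nu$ variables respectively, put $H_j(Y,Z)=w\,\mathbb E[\bar YZF]$. We show that, uniformly in $Y$ and $Z$,
$$H_j(Y,Z)=\mathbb E[\bar YE_j]\ \mathbb E[E_j^*Z]+\tilde O(\eta).\tag3$$

*Reduction to short intervals.* Let $\Psi_J$ be the average of $\log|g^*X_Jg'|^2$, where $g^*$ is omitted if $1\in J$ and $g'$ is omitted if $d\in J$. Put
$$F_{[a,b]}=\Psi_{[a,b]}-\Psi_{[a+1,b]}-\Psi_{[a,b-1]}+\Psi_{[a+1,b-1]}.$$
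Telescoping over the length gives
$$F=\sum_{|J|=M}\Psi_J-\sum_{|J|=M-1,\ J\subseteq[2,d-1]}\Psi_J+\sum_{|J|>M}F_J .$$
After a layer inside $[a,b]$ is cut, $\Psi_{[a,b]}$ is a term independent of $b$ plus a term independent of $a$. So such a cut annihilates $F_{[a,b]}$. Take a constant $M>j$ that is large enough for Lemma 3.1 in degree $2j$. Then the last sum can be dropped. Up to constants and small errors, we are left with $p(|P_M|^2/w)+p(|Q_M|^2/w)$, and at most $2d$ terms $\pm\psi(X_J)$ with $J\subseteq[2,d-1]$.

Since $Y$ and $Z$ have disjoint variables, every vector of forms $V$ satisfies $\mathbb E[\bar YZ|V|^2]=\mathbb E[(Z^\dagger V)^*Y^\dagger V]$ for Gaussian inputs. If $V$ is a product of linear factors, then $Y^\dagger V$ is a sum over the ways to contract $Y$ with $j$ of these factors. Each summand is bounded by the norm of a flattening.

*The inner intervals.* For $W=X_J$, the function $\mathbb E_gq(W^*W)^r$ is $r!$ times the squared norm of a fixed projection of $(W/\sqrt w)^{\otimes r}$. Some copy of $W$ supplies at least $j/s$ of the contracted factors. Its flattening has min-cut at least $\min(w^2,\nu^{j/s})=w^2$. The flattenings of the other copies have norm $\lesssim1$. So the contribution $H_J$ of $\psi(X_J)$ to $H_j$ has norm $\lesssim w\cdot w^{-2}$.

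The law of $H_J$ is invariant under unitary maps of either set of variables. Hence $H_J$ has mean zero. By Schur's lemma, the means of $H_JH_J^*$ and $H_J^*H_J$ are scalar matrices, of size $O(w^2\nu^{-j})$. Disjoint intervals are independent. Divide the intervals into $O(M)$ classes of disjoint ones, and apply the matrix Bernstein inequality [Tro15], truncating each $H_J$ at its norm bound. The total is $\lesssim1/w+w\sqrt{d\nu^{-j}}\lesssim\eta$.

*The ends.* Let $V=(P_M/\sqrt w)^{\otimes r}$. Contracting $e\ge1$ factors of one copy has min-cut at least $\min(w,\nu^e)$. If they are not the first $e$ factors, the min-cut is at least $\min(w\nu,\nu^e)$. So every summand of $Y^\dagger V$ is $\tilde O(\eta/\sqrt w)$, except for the $r$ summands that contract the first $j$ factors of a single copy. These replace that copy of $P_M$ by $\mathbb E[\bar YP_j]\,X_{[j+1,M]}$.

Pair them with the corresponding summands for $Z$. By Claim 2.1, two summands from the same copy contribute $(\mathbb E[\bar YP_j]\,\mathbb E[P_j^*Z]+\tilde O(\eta))/w$. By Claim 3.1, two from different copies contribute $\tilde O(w^{-2})$. The other end is alike. Since $\sum_rrp_r=1$, we obtain (3).

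*Extracting layers.* Return to the first $\nu$ variables. By (3) and Claim 3.1, the top $2w$ left singular vectors of $H_j$ form a row $\tilde E_j$ with $\|\tilde E_j-E_jO_j\|_c\lesssim\eta$, for a unitary $O_j$. Do this for $k+s+1$ consecutive values of $j$. We have $E_t=E_{t-1}D_t$, where $D_t=X_t\oplus X_{d+1-t}^T$. By Claim 3.1 and (S3), the matrix $\tilde D_t=\tilde E_{t-1}^\dagger\tilde E_t$ satisfies
$$\|\tilde D_t-O_{t-1}^*D_tO_t\|_c\lesssim\eta .$$
Replace $\tilde D_t$ by the $\|\cdot\|_c$-nearest matrix with $\|\cdot\|_r\le2$. This at most doubles the error. We suppress the $O_t$ from now on.

*Separating the two ends.* The map $\tilde\Phi_t(M)=\mathbb E\tilde D_t^*M\tilde D_t$ is within $\tilde O(\eta)$ of $M\mapsto\mathbb ED_t^*MD_t$, as an operator for both $\|\cdot\|$ and $\|\cdot\|_2$. Claim 2.1(c) and (d) hold for $D_t$, with $\tau(M)I$ replaced by the projection of $M$ to the matrices $\alpha I\oplus\beta I$.

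Take the top singular vector of the first $\tilde\Phi_t$ on traceless Hermitian matrices. Suitably scaled, it is within $\tilde O(\eta)$ of $\pm(I\oplus-I)$ in $\|\cdot\|_2$. Clip its eigenvalues to $[-1,1]$, and apply the maps $\tilde\Phi_t$ in turn. From the $s$-th step on, the result is within $\tilde O(\eta)$ of $\pm(I\oplus-I)$ in operator norm. Compress the last $k$ matrices $\tilde D_t$ to the positive eigenspaces of these results. This gives $k$ consecutive layers from one of the two ends. ∎

### 4.2 Finding the next layer

**Lemma 4.2.** *Let $\eta\le\delta_1\le\delta$. Suppose we have estimates with $\|\theta_t-X_t\|_c\lesssim\delta_1$ for $i-k\le t<i$. Then we can compute $\theta_i$ such that $\mathbb E\theta_i^*\theta_i=I$, $\|\theta_i\|_r\le3$, and $\|\theta_i-X_iO\|_c\lesssim\delta_1$ for a unitary $O$.*

*Proof.* For the one-sided probe $h$, put $H(U,V)=2^{k+1}w^2\,\mathbb E[hF]$. We claim that
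$$H(U,V)=\mathbb E[U^*X_i]\ \mathbb E[X_i^*V]+\tilde O(\delta_1).\tag4$$
Given this, take the top $w$ eigenvectors of $H$ as the columns of a matrix. Move to the $\|\cdot\|_c$-nearest matrix with $\|\cdot\|_r\le2$, and orthonormalize its columns by polar decomposition.

To prove (4), replace $F$ by $\psi(X_\Omega)$ using Lemma 3.2. Expand the probe, cut a layer of its arm, and apply Lemma 3.3(a) at the last layer $a$ that is cut. A perturbation in $Y_1$ or $Z_1$ makes the first bracket $\tilde O(\delta_1)$, by (S4). A perturbation in $Y_2$ or $Z_2$ makes the second bracket $\tilde O(\delta_1)$, by (S3). So only the unperturbed term matters. By (2), and since $\ell_1+\ell_2=k$, it is enough to show that
$$\mathbb E\big[Y_2(x)^*W_2(z)W_2(z)^*Z_2(y)\big]=2^{-\ell_2}\,\mathbb E[U^*X_i]\ \mathbb E[X_i^*V]+\tilde O(\eta).$$

A pair of independent Gaussian vectors of covariance $I/\nu$ can be written as $(x,y)T$, where the $2\times2$ matrix $T$ is independent of the frame and $\|T-I\|\lesssim\eta$. So we may take $x,y$ to be such a pair, at a cost of $\tilde O(\eta)$. By Wick's formula, the left side is then $2^{-\ell_2}\,\mathbb E[(Y_2^\dagger W_2)(Z_2^\dagger W_2)^*]$.

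Now $Y_2^\dagger W_2$ is a sum over the ways to contract $Y_2$ with the row index and $\ell_2$ factors of $W_2$. Unless these are the first $\ell_2$ factors, the min-cut is at least $w\nu$, and the summand is $\tilde O(\eta)$ by Fact 1. By Claim 2.1(b), the remaining summand is $(\mathbb E[U^*X_i]+\tilde O(\eta))X_{[i+1,i+2k]}$. The same holds for $Z_2$. One more use of Claim 2.1(b) removes the factor $X_{[i+1,i+2k]}$. ∎

### 4.3 Refining the estimates

Iterating Lemma 4.2 alone would let the error grow exponentially along the ABP. The two-sided probe prevents this, because it measures the error of a layer.

Call a matrix $\Delta$ of linear forms *$\varepsilon$-small at $t$* if $\|\Delta\|_2\le\varepsilon$ and $\|\mathbb EX_t^*\Delta\|_2\lesssim\delta\varepsilon$. The second condition excludes changes of basis. Put $c_k=2^{2k+1}w$.

**Claim 4.1.** *Let $\Delta_t$ be $\varepsilon$-small at $t$ for all $t\in\Omega$, and let $\Xi$ be $\varepsilon$-small at $i$. Let $h$ be the two-sided probe made of $\Xi$ and true layers. Let $\dot\psi$ be the derivative of $\psi(X_\Omega)$ in the direction $(\Delta_t)$. Then*
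$$c_k\,\mathbb E[h\dot\psi]=\langle\Xi,\Delta_i\rangle+\tilde O(\nu^{-1/4}\varepsilon^2).$$

*Proof.* Treat one $\Delta_t$ at a time. Cut a layer other than $t$ in each arm, and let $a<i<b$ be the cut layers nearest to $i$. Differentiate the formula of Lemma 3.3(b). The part with the extra factor $1/w$ contributes $\tilde O(\varepsilon^2/w)$, by (S4). There are two other kinds of terms.

**Case a** [*The derivative falls on $q(Y_2^*W_2)$*]. Replace the other factors by their values (2). Averaging over the phase of $y$ gives $\mathbb E\,\tau(Y_2(x)^*\dot W_2(z))=2^{-\ell_2/2}\langle Y_2,\dot W_2\rangle$. We have $\ell_1+\ell_2+\ell_3=2k-1$ and $\sum_rrp_r=1$. So the contribution is $\langle Y_2,\dot W_2\rangle+\tilde O(\eta\varepsilon^2)$.

Remove the outer factors common to $Y_2$ and $\dot W_2$, using Claim 2.1(b). If $t=i$, we are left with $\langle\Xi,\Delta_i\rangle$ for every choice of $a$ and $b$, and the signs in Lemma 3.1 add up to $1$.

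If $t>i$, we are left with $\langle\Xi S,X_iS'\rangle$, where $S=X_{[i+1,t]}$ and $\|S'\|_2\lesssim\varepsilon$. Now
$$X_i^\dagger(\Xi S)=(\mathbb EX_i^*\Xi)\,S+\sum_{j=i+1}^t\Big(\frac1\nu\sum_lA_{i,l}^*\,\Xi X_{[i+1,j-1]}\,A_{j,l}\Big)X_{[j+1,t]} .$$
This has norm $\tilde O(\delta\varepsilon)$, by the hypothesis on $\Xi$ and Claim 2.1(c). The case $t<i$ is the same, with $\Xi$ and $\Delta_t$ exchanged.

**Case b** [*The derivative falls on another factor*]. That factor is $\tilde O(\varepsilon)$. So it suffices to show that $\tau(Y_2^*W_2)$ has $L^2$ norm $\tilde O(\nu^{-1/4}\varepsilon)$.

We can write this function as $\tau(\Xi(x)^*\,BX_i(z)B')$. Here $B$ and $B'$ are words in the true layers before and after $i$, and their means over the ABP are scalar matrices. Let $\alpha$ be the product of these two scalars, and put $M(\omega)=BX_i(z)B'-\alpha X_i(z)$.

The map $\Xi\mapsto\tau(\Xi(x)^*M(\omega))$ has Gram kernel $\nu\,(x^*x')\,\tau(M(\omega')^*M(\omega))$. Consider the mean of the last trace over the ABP. It is $z'^*z$ times a polynomial in the inner products between the two frames. This polynomial has bounded coefficients, and by the choice of $\alpha$ it has no constant term. By Claim 2.1(a) and $w\ge\nu^2$, the kernel has $L^2$ norm $\lesssim\nu\eta(\eta^2+w^{-1/2})\lesssim\eta$. So the map has norm $\tilde O(\nu^{-1/4})$.

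It remains to bound $\tau(\Xi(x)^*X_i(z))=x^*Nz$, where $\Xi=\sum_l\Xi_lz_l$ and $N_{ll'}=\tau(\Xi_l^*A_{i,l'})$. Its $L^2$ norm is $O(|\operatorname{tr}N|+\|N\|_F)/\nu$. We have $|\operatorname{tr}N|/\nu=|\langle\Xi,X_i\rangle|\lesssim\delta\varepsilon$. The Gram matrix $(\tau(A_{i,l}^*A_{i,l'}))_{l,l'}$ has norm $O(1)$, so $\|N\|_F\lesssim\sqrt\nu\,\varepsilon$. ∎

**Lemma 4.3** (Refinement). *For $t\in\Omega$, let $X_t^\natural=\beta_tG_{t-1}^{-1}X_tG_t$, where the scalars $\beta_t$ and matrices $G_t$ are within $\tilde O(\delta)$ of $1$ and $I$. Let $\theta_t=X_t^\natural+\Delta_t$ and $\nu^{-C_0}\le\varepsilon\lesssim\delta$. Suppose that the $\Delta_t$ and $\Xi$ are as in Claim 4.1, and that each has $\|\cdot\|_c\lesssim\delta$ and $\|\cdot\|_r\lesssim1$. Then the two-sided probe $h$ made of $\Xi$ and the $\theta_t$ satisfies*
$$c_k\,\mathbb E\big[h\cdot(\psi(\theta_\Omega)-F)\big]=\langle\Xi,\Delta_i\rangle+\tilde O(\nu^{-1/4}\varepsilon^2).\tag5$$

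*Proof.* By Lemma 3.2, we may replace $F$ by $\psi(X^\natural_\Omega)$. Put $\Gamma_t=X_t^\natural-X_t$, so that $\|\Gamma_t(z)\|\lesssim\delta$. Expand both $h$ and $\psi(\theta_\Omega)-\psi(X_\Omega^\natural)$ in the $\Gamma_t$ and $\Delta_t$, up to total degree $s$. Every term has a factor $\Delta_t$ coming from $\psi$. The terms of degree one are evaluated in Claim 4.1.

Take a term of higher degree, and cut an unperturbed layer in each arm. Its value is the corresponding coefficient in the formula of Lemma 3.3(b). After multiplication by $c_k$, this is a bounded sum of products of factors $q(\cdot)$. We show that each product is $\tilde O(\delta\varepsilon^2)$.

By (S2), every matrix that occurs has operator norm $\lesssim1$. Call $\Xi$ and the $\Delta_t$ *marked*. By (S4), a factor $q(\cdot)$ with one marked matrix is $\tilde O(\varepsilon)$, and a factor with at least two is $\tilde O(\varepsilon^2)$. A matrix $\Gamma_t$ gives a further factor $\tilde O(\delta)$. Every product has at least two marked matrices, and at least three if it has no $\Gamma_t$.

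So the only case left is that three or more marked matrices all lie in the factor containing $\Xi$. If this factor is $q(W_2^*Z_2Y_2^*W_2)/w$, it is $\tilde O(\varepsilon^2/w)$. Otherwise it is $q(Y_2^*W_2)$. Then each of $Y_2$ and $W_2$ has a marked matrix, and one of them has two. By (S3) applied to the left one of these two, that product has $\|\cdot\|_2\lesssim\delta\varepsilon$. Now (S1) and (S4) give the bound. ∎

The algorithm can estimate the left side of (5) for all $\Xi$. Write it as $\langle\Xi,\mathbf m_i\rangle$, where $\mathbf m_i$ is a matrix of linear forms.

### 4.4 The sweep

**Lemma 4.4.** *For every large constant $C_0$, there is a constant $D$ such that we can compute, in polynomial time, matrices $\theta_t$ with $\|\theta_t-X^\natural_t\|_2\le\nu^{-C_0}$ for all $D<t\le d-D$. Here $X_t^\natural=\beta_tG_{t-1}^{-1}X_tG_t$, where $|\beta_t-1|\le\nu^{-0.45}$ and each $G_t$ is within $\nu^{-0.45}$ of a unitary matrix.*

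*Proof.* Each layer first gets a crude estimate $\theta_t^0$ with $\mathbb E\theta_t^{0*}\theta_t^0=I$. Define the convex set
$$\mathcal K_t=\{\theta:\ \mathbb E\theta_t^{0*}\theta=I,\ \ \|\theta-\theta_t^0\|_c\le\delta,\ \ \|\theta\|_r\le4\}.$$
We maintain an interval of at least $2k$ *finished* layers. These satisfy the conclusion of the lemma, and also $\theta_t,X^\natural_t\in\mathcal K_t$. We show how to finish one more layer.

*Extension.* Apply Lemma 4.2, with $\delta_1=\nu^{-0.45}$, to each of the next $20kC_0+1$ layers in turn. The number of applications is constant, so the errors stay $\tilde O(\nu^{-0.45})$. For the analysis, put $\beta_t=1$ and $G_t^{-1}=\mathbb E[\theta_t^{0*}G_{t-1}^{-1}X_t]$ for the new layers. Each new $G_t$ is within $\tilde O(\nu^{-0.45})$ of a unitary matrix, and $X_t^\natural\in\mathcal K_t$.

*Refinement.* In one round, replace each new $\theta_i$ whose window is available by the $\|\cdot\|_2$-projection of $\theta_i-\mathbf m_i$ onto $\mathcal K_i$. Let $\Delta_i'$ be the new error. Since $X^\natural_i\in\mathcal K_i$,
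$$\|\Delta_i'\|_2^2\le\operatorname{Re}\langle\Delta_i',\Delta_i-\mathbf m_i\rangle .$$
A difference $\Delta$ of two elements of $\mathcal K_t$ satisfies $\mathbb EX_t^*\Delta=\mathbb E(X_t-\theta_t^0)^*\Delta$, so it is $\|\Delta\|_2$-small at $t$. Thus Lemma 4.3 applies with $\Xi=\Delta_i'$. If $\varepsilon\ge\nu^{-C_0}$ bounds the old errors in the window, we get $\|\Delta_i'\|_2^2\lesssim\nu^{-1/4}\max(\varepsilon,\|\Delta'_i\|_2)^2$. Hence
$$\|\Delta_i'\|_2\le\nu^{-1/10}\varepsilon .$$
Each round loses the last $2k$ layers. After $10C_0$ rounds, the first new layer has error at most $\nu^{-C_0}$. We keep it and discard the rest.

*Restoring the invariant.* Since $X_t^\natural\in\mathcal K_t$, we have $\mathbb EX_t^{\natural*}X_t^\natural=I+O(\delta^2)$. For $\rho_t=(G_tG_t^*)^{-1}$, this reads
$$\rho_t=|\beta_t|^2\,\Phi_t(\rho_{t-1})+O(\delta^2).$$
Apply this identity to the last $s$ layers. By Claim 2.1(d) and $\delta^2\le\eta$, the new $\rho_t$ is a scalar times $I+\tilde O(\eta)$. This bound does not depend on how many layers came before. Rescale $G_t$, and compensate in $\beta_t$. Then $G_t$ is within $\tilde O(\eta)$ of a unitary matrix, and $|\beta_t-1|\lesssim\eta$. This restores the invariant.

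To begin the sweep, orthonormalize the estimates of Lemma 4.1 and take the first $G_t$ to be $I$. Extend the estimates to a long enough block of constant length, with errors $\tilde O(\eta)$. Refine this block, losing $2k$ layers on both sides in each round. The sweep stops at a constant distance from layer $d$. ∎

## 5 Exact reconstruction: Proof of Theorem 1

In this section, $\mathrm{poly}$ denotes a power of $\nu$ whose exponent depends *only on $\kappa$*, and not on $C_0$ or $D$. This is what allows $C_0$ to be chosen before $D$.

Put $W=X_{[D+1,d-D]}$ and $R=Q_DP_D/\sqrt w$, and rescale $f$ so that $f=\operatorname{tr}(RW)$. We take $\theta=(R,X_{D+1},\dots,X_{d-D})$ as the unknown, and let $R$ range over all $w\times w$ matrices of forms of degree $2D$. A tangent vector $\Delta=(\Delta_R,(\Delta_t))$ has norm $\|\Delta\|=(\|\Delta_R\|_2^2+\sum_t\|\Delta_t\|_2^2)^{1/2}$. Let $\dot f$ be the derivative of $f$ along $\Delta$.

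Changes of basis, acting on $R$ by $R\mapsto G_{d-D}^{-1}RG_D$, preserve $f$. Let $\mathcal G$ be the tangent space to the orbit of $\theta$. Write $G_t=G_t^\circ+\lambda_tI$ with $G_t^\circ$ traceless. By Claim 2.1(b) and (c),
$$\|X_tG_t-G_{t-1}X_t\|_2^2=(1+\tilde O(\eta))\big(\|G^\circ_{t-1}\|_2^2+\|G_t^\circ\|_2^2+|\lambda_t-\lambda_{t-1}|^2\big).\tag6$$

By rotation invariance, the functions $|P_{t-1}||Q_{d-t}|/|f|$ and $\|W\|/|f|$ have $L^{3/2}$ norm at most $\mathrm{poly}$. The reason is that a complex Gaussian $\gamma$ has $\mathbb E|\gamma|^{-3/2}<\infty$. With (S1), this gives
$$\|\dot f/f\|_{L^{5/4}}\le\mathrm{poly}\cdot\|\Delta\|.\tag7$$

### 5.1 The two ends

**Claim 5.1.** *Let $D'\ge D$ be a constant and $W'=X_{[D'+1,d-D']}$. Every matrix $R'$ of forms of a given bounded degree satisfies $\mathbb E|\operatorname{tr}(R'W')/f|\ge\|R'\|_2/\mathrm{poly}$.*

*Proof.* Take $m'$ from Lemma 3.1, for degree $2\deg R'$. Let $W_0$ be $W'$ without its first and last $m'$ layers, and put $u=\operatorname{tr}(R'W')/\|W_0\|_F$. Cut a layer in each of the two removed blocks. Write $W'=W_1X_aW_2X_bW_3$, where $a$ and $b$ are the outermost cut layers. Then
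$$\mathcal C_{\{a,b\}}|u|^2=\frac{\|W_2\|_F^2}{\|W_0\|_F^2}\cdot\frac{\|W_3R'W_1\|_F^2}{w^2}.$$
The first ratio is $1+\tilde O(\eta)$, since $W_2$ is $W_0$ multiplied by boundedly many independent layers. By Claim 2.1(b), $\mathbb E|u|^2=(1+\tilde O(\eta))\|R'\|_2^2/w$.

Put $v=f/\|W_0\|_F$. We have $u\lesssim\sqrt w\|R'\|_2$ and $v\lesssim w$. The claim follows from $(\mathbb E|u|^2)^2\le\mathbb E|u/v|\cdot\mathbb E|u^3v|$. ∎

**Claim 5.2.** *Let $j,j'\ge D$ be bounded, $R_1=Q_{j'}P_j/\sqrt w$ and $X=X_{j+1}$. Let $U$ and $\Delta$ be matrices of forms, of the same degrees as $R_1$ and $X$. If $\|UX+R_1\Delta\|_2\le\zeta$, then some constant matrix $G$ satisfies $\|\Delta-GX\|_2+\|U+R_1G\|_2=O(\zeta)$.*

*Proof.* Write $\Delta=GX+\Delta^\circ$ with $\mathbb E\Delta^\circ X^*=0$, and put $U'=U+R_1G$. By Claims 2.1 and 3.1, the norms of $U'X$ and $R_1\Delta^\circ$ are within a factor $1+\tilde O(\eta)$ of those of $U'$ and $\Delta^\circ$. It remains to show that these two matrices are nearly orthogonal. We have
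$$\langle U'X,R_1\Delta^\circ\rangle=\Big\langle U',\ \frac1\nu\sum_l(\partial_lR_1)\,\Delta^\circ A_{j+1,l}^*\Big\rangle .$$
So it suffices that the map $M\mapsto\frac1\nu\sum_l(\partial_lR_1)MA_{j+1,l}^*$ on constant matrices has norm $\tilde O(\eta)$.

This map is a Gaussian series in layer $j+1$. Regard $T_l=\partial_lR_1/\nu$ as an operator from $\mathbb C^w$ to vectors of forms. By (S2), we must bound $\|\sum_lT_l^*T_l\|$ and $\|\sum_lT_lT_l^*\|$. The first is $O(\|R_1\|_c^2/\nu)=O(1/\nu)$. For the second, note that $\sum_lT_lv_l$ is the orthogonal projection of $R_1\sum_l\bar z_lv_l$ onto the polynomials in $z$. By Claim 3.1, its squared norm is $\lesssim\sum_l|v_l|^2/\nu$. ∎

### 5.2 The Jacobian is well conditioned

**Lemma 5.1.** *Every tangent vector $\Delta$ satisfies $\mathbb E|\dot f/f|\ge\operatorname{dist}(\Delta,\mathcal G)/\mathrm{poly}$.*

*Proof.* Let $\|\Delta\|=\operatorname{dist}(\Delta,\mathcal G)=1$. We first add an element of $\mathcal G$ to make $\mathbb EX_t^*\Delta_t=0$ for all $t$. Put $G_D=0$. Choose a traceless $G_t$ and a scalar $\lambda_t$, successively, so that $\Delta_t+G_{t-1}X_t-X_tG_t-\lambda_tX_t$ has this property, and adjust $\Delta_R$ to match. By Claim 2.1(c), all the $\|G_t\|_2$ and $|\lambda_t|$ are $O(1)$. So now $\|\Delta\|\le\mathrm{poly}$.

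Suppose that $\mathbb E|\dot f/f|\le\zeta$, where $\zeta=1/\mathrm{poly}$ is small enough. We derive a contradiction. For this proof only, enlarge $m$ and $k$ so that Lemma 3.1 applies in degree $2D+1$. This changes $c_k$ by a constant factor.

*The inner layers.* Let $i$ have its window inside $[D+1,d-D]$. Let $h$ be the two-sided probe made of true layers and $\Xi=\Delta_i$. We claim that $\dot F=2\operatorname{Re}(\dot f/f)$ and $\dot\psi$ have the same correlation with $h$, up to a negligible multiple of $\|\Delta_i\|_2\|\Delta\|$.

Treat each component of $\Delta$ separately. Cut layers $c,c',a$ as in Lemma 3.2, avoiding the layer being differentiated. For a component $\Delta_t$, the claim follows by differentiating (1). For $\Delta_R$, write $W=W_1X_cW_2X_{c'}W_3$, $u=P_DW_1$ and $v=W_3Q_D$. Conditioning on $uX_c$ and $X_{c'}v$ gives
$$\mathcal C_{\{c,c'\}}(W/f)=\sqrt w\ \frac{W_1u^*v^*W_3}{|u|^2|v|^2}.$$
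This does not involve layer $a$, so cutting $a$ again gives zero.

By (S1), (7) and Hölder's inequality, $|\mathbb E[h\dot F]|\le\mathrm{poly}\cdot\zeta^{1/2}\|\Delta_i\|_2$. Claim 4.1 now gives
$$\|\Delta_i\|_2\le\nu^{-1/10}\max_{t\in\Omega}\|\Delta_t\|_2+\mathrm{poly}\cdot(\zeta^{1/2}+\nu^{-C_1}).$$
Iterate this a constant number of times. For some constant $D'$, we get $\|\Delta_i\|_2\le\mathrm{poly}\cdot\zeta^{1/2}$ for all $D'<i\le d-D'$.

*The outer layers.* Let $R'=Q_{D'}P_{D'}/\sqrt w$. The other components of $\Delta$ contribute $\operatorname{tr}(\dot R'W')$ to $\dot f$. By (7) and Claim 5.1, $\|\dot R'\|_2\le\mathrm{poly}\cdot\zeta^{1/2}$.

The matrix $R'$ is $R$ multiplied by boundedly many layers on each side. Remove these layers one at a time, using Claim 5.2 and its transpose. Each use shows that, after adding an element of $\mathcal G$, both the variation of that layer and the variation of the remaining product are small. In the end, $\operatorname{dist}(\Delta,\mathcal G)\le\mathrm{poly}\cdot\zeta^{1/2}<1$, a contradiction. ∎

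### 5.3 Newton's method and rounding

Call an input $z$ *$\Lambda$-good* for a sequence of layers if
$$\|X_{[a,t-1]}(z)\|\cdot\|X_{[t+1,b]}(z)\|\le\Lambda\,\|X_{[a,b]}(z)\|\qquad\text{for all }a\le t\le b .$$
At such an input, perturbing every layer by at most $\varepsilon\le1/(10d\Lambda)$ changes every subproduct by a relative error $O(d\Lambda\varepsilon)$. To see this, expand the product and use the inequality once for each perturbed layer. The same expansion bounds the first and second derivatives.

For fixed $U$ and $V$, we have $\|UX_t(z)V\|\ge\|U\|\|V\||\gamma|/\sqrt w$ for a standard complex Gaussian $\gamma$. So a fraction $1-\mathrm{poly}/\Lambda^2$ of the inputs are $\Lambda$-good for the Gaussian layers.

**Passing to integer coefficients.** Section 4 uses $f$ only through averages of $F$ against polynomials. Let the algorithm truncate $\log|f|^2$ to $[-d\nu,d\nu]$, which changes these averages negligibly. At $\Lambda$-good inputs, the values of the integer ABP and the Gaussian ABP have ratio $1\pm\mathrm{poly}\cdot\Lambda/\sigma$. Take $\Lambda$, and then $\sigma$, to be large powers of $w$. Then the averages for the two ABPs agree to the required accuracy. So Lemma 4.4 holds when the algorithm queries the integer ABP.

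**The least squares problem.** Let $\tilde W$ be the product of the estimates from Lemma 4.4. Now take $\Lambda=\mathrm{poly}$, sufficiently large. Sample $\nu^{O(1)}$ inputs, and keep those that are $\Lambda$-good for the estimates. For parameters $\theta$, let $\mathbf r(\theta)$ be the vector of the values
$$\frac{f_\theta(z)-f(z)}{\|\tilde W(z)\|}$$
at these inputs, with the root mean square norm.

The change of basis in Lemma 4.4 distorts the norms of parameters by constant factors only. The scalar $\prod_t\beta_t$ only rescales $R$, and hence $f$. Take enough samples for the empirical Gram matrices to be close to their means. Then the following hold.

1. Within distance $1/\mathrm{poly}$ of the true parameters, the first two derivatives of $\mathbf r$ are at most $\mathrm{poly}$. This is because the inputs are good.
2. On $\mathcal G^\perp$, the derivative of $\mathbf r$ has least singular value at least $1/\mathrm{poly}$. Indeed, by (7), Lemma 5.1 survives the removal of the few inputs that are not good or have $|f|<\|W\|/\mathrm{poly}$.
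3. The same lower bound holds for variations of $R$ alone, by Claim 5.1.

By (3), linear least squares with the layers held fixed finds $R$ with relative error $\mathrm{poly}\cdot\nu^{-C_0}$. Rescale $f$ so that this estimate has norm about $1$. We now have a point $\theta^0$ within $\mathrm{poly}\cdot\nu^{-C_0}$ of the orbit of the integer ABP.

Restrict $\mathbf r$ to the affine space through $\theta^0$ that is orthogonal to the orbit of $\theta^0$. By (6), changes of basis parametrize the orbit, modulo a common scalar, with condition number at most $\mathrm{poly}$. So by the inverse function theorem, this affine space meets the orbit of the integer ABP at a point $\theta^*$ within $\mathrm{poly}\cdot\nu^{-C_0}$ of $\theta^0$. We have $\mathbf r(\theta^*)=0$.

Choose $C_0$ large in terms of $\kappa$. By (1) and (2) in the list above, the Gauss–Newton iteration from $\theta^0$ converges quadratically to $\theta^*$. So we get $b$ bits of $\theta^*$ in time polynomial in $\nu$, $b$ and $\log\sigma$.

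**Rounding.** Change basis so that every layer of $\theta^*$ equals $I$ at the first coordinate vector $e_1$. The only freedom left is a simultaneous conjugation. Let $v$ be a row of $R(e_1)$ of largest norm, and let $B$ be the first layer evaluated at $e_2$. Conjugate by the matrix with rows $v,vB,\dots,vB^{w-1}$. Since $R(e_1)$ has rank one, the result depends only on the orbit.

The quantities inverted here are nonzero for generic coefficients. Each integer coefficient takes any given value with probability $O(1/\sigma)$. So by the Schwartz–Zippel lemma, they are nonzero for the integer ABP with high probability. The normalized layers then have entries in $\mathbb Q(\sqrt{-1})$ of polynomial bit length, and the normalization loses only polynomially many bits of precision. Continued fractions recover these entries exactly. A linear system then gives $R$.

### 5.4 Restoring the other variables

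We now know $R$ and the layers $D+1,\dots,d-D$ on a subspace of dimension $\nu$. Extend $z_1,\dots,z_\nu$ to a coordinate system over $\mathbb Q(\sqrt{-1})$ for the homogenized polynomial. We solve the linear systems below by evaluation at random points.

Let $v$ be a new coordinate, and let $B_t$ be its coefficient in layer $t$. On the subspace,
$$\partial_vf=\operatorname{tr}(R_vW)+\sum_t\operatorname{tr}\big(R\,X_{[D+1,t-1]}\,B_t\,X_{[t+1,d-D]}\big),$$
where $R_v$ is an unknown matrix of forms of degree $2D-1$. This is a linear system, and we claim that it determines the $B_t$.

Multiply a solution of the homogeneous system by $z_1$. The result lies in the kernel of the Jacobian, which is $\mathcal G$ by Section 5.3. So $z_1B_t=X_tG_t-G_{t-1}X_t$. Set $z_1=0$, and apply (6) to the other $\nu-1$ variables. We find that $G_{t-1}=G_t$ is a scalar matrix, and so $B_t=0$.

Thus we know $W$ in all the variables. Next solve $f=\operatorname{tr}(RW)$ for $R$ in all the variables, a system with $n^{O(1)}$ unknowns. The solution is unique. Otherwise, take a nonzero $R'$ with $\operatorname{tr}(R'W)=0$, and take the coefficient of a monomial of lowest degree in the new coordinates. That coefficient contradicts Claim 5.1.

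A gcd computation factors the rank one matrix $R$ as $QP$, for a column $Q$ and a row $P$ of forms. Then $f=PWQ$.

To pass to $\mathbb Q$, change basis from left to right. Put the coefficient matrix of $P$, and then that of each layer, in reduced column echelon form. At each step, the column space is that of a rational matrix coming from the hidden ABP, so the echelon form is rational. The inverse of each change of basis is a linear function of the previous inverse, so the bit lengths stay polynomial. The last factor $Q$ is then rational too.

Finally, $P$ and $Q$ have total degree $2D$. So they are computed by $2D$ layers in all, whose nodes are the monomials of the appropriate degrees. Setting the homogenizing variable to $1$ gives the required ABP. This completes the proof of Theorem 1. ∎
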